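# The Regret Frontier of Blind Spectrum Selection with Common Channel States and No Collision Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study secondary users who must learn the best of several independent Bernoulli channels without exchanging messages or observing collisions. The users have pre-allocated ranks, a common clock, a known horizon $T$ and a shared random seed. Sensing is error-free, so users on the same channel read the same state. We determine all achievable gap-dependent regret guarantees in this model, up to a factor polynomial in $\log T$ and the number of channels. In particular, one policy has regret $\tilde O(\min\{\Delta^{-2},\sqrt T\})$ for every gap $\Delta$, which is known to be impossible when readings are independent across users. The least factor by which a policy must exceed the centralized rate $1/\Delta$ is $\tilde\Theta(T^{1/4})$, compared with $\tilde\Theta(T^{1/2})$ for independent readings. The lower bound covers all adaptive policies, including those that collide deliberately to obtain common data.

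**Keywords:** *Cognitive radio, multi-armed bandit, opportunistic spectrum access, distributed algorithms, Pareto frontier.*

## 1. Introduction

Secondary users (SUs) of a cognitive radio network transmit on channels that the primary users leave idle. An SU senses one channel at a time and does not know the channel statistics. Several SUs must also avoid one another, although each learns from its own observations. The basic question is how much throughput this coordination costs when the SUs cannot communicate.

Liu and Zhao [2] and Anandkumar *et al.* [3] gave distributed policies with logarithmic regret. Gai and Krishnamachari [4] introduced SL(K), which needs only a user's rank and its sensing results. Chen *et al.* [1] applied SL(K) to a network with real-time and best-effort applications. Their bounds are quadratic in the inverse separation of the channel means. A central scheduler has regret $\tilde O(1/\Delta)$, where $\Delta$ is the gap between the optimal channels and the rest. Decentralized policies reach that rate by signalling through observable collisions [5][6][7].

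Without such signalling, Bubeck and Budzinski [8] and Bubeck *et al.* [9] obtained regret $\tilde O(\sqrt T)$. Liu and Sellke [10] then found the whole frontier, assuming that users on the same channel receive *independent* readings. Up to lower-order factors, their optimal guarantees are $1/(\Delta_j\Delta_{j+1})$ for $\Delta\in(\Delta_{j+1},\Delta_j]$, where $1=\Delta_0>\dots>\Delta_J=T^{-1/2}$.

In the network of [1], however, availability belongs to the channel. Two SUs who sense it together read the same bit. They still cannot influence each other, but they can pay for identical data and then make identical decisions. The lower bound of [10] does not cover this possibility, and we show that it fails here.

We find the frontier that replaces it. A monotone guarantee $F(\Delta)$ is achievable, up to lower-order factors, exactly when every interval $[\varepsilon,r]\subseteq[T^{-1/2},1]$ contains a gap $w$ with

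$$F(w)\gtrsim\min\left\{\frac1{w^2},\ \frac{r}{w\varepsilon}\right\}.$$

The main difficulty is the lower bound. Collision times depend on private observations, so the users' histories are not independent even after their common readings are fixed. We run many copies of the users around a ring and control the shared readings at every length scale.

Several ingredients are borrowed. The circle of hard instances comes from [8][10], and rings of copies are used in consensus lower bounds [12]. Our policy uses the reassignment rule and layered thresholds of [9], an initial gap test as in [10], and randomized rounding as in [11].

Section 2 gives the model. Section 3 presents the policy and the results, Section 4 evaluates the resulting exponents, and Section 5 concludes. The main proofs are in the Appendix.

## 2. System Model and Problem Formulation

There are $C$ channels and $M$ users, with $2\le M<C$, and $T\ge2$ slots. The states $W_i(t)$ are independent Bernoulli variables with unknown means $\theta_i\in[0,1]$. In slot $t$, user $k$ selects channel $a_k(t)$ and reads $W_{a_k(t)}(t)$. It earns this value if it is alone on the channel, and zero otherwise. Every selection counts as an access attempt.

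A user's decisions may depend on its past readings, its rank $k$, the numbers $C,M,T$, and shared and private random seeds. It observes neither collisions nor earned rewards. This is the real-time class of [1], whose priority isolates it from best-effort traffic. We exclude the acknowledgments available in [1], which SL(K) does not use.

Write $\theta_{(1)}\ge\dots\ge\theta_{(C)}$ for the ordered means and $\Delta(\theta)=\theta_{(M)}-\theta_{(M+1)}$ for the gap. The regret of policy $\pi$ is

$$R^\pi(\theta)=T\sum_{i=1}^M\theta_{(i)}-\mathrm E\sum_{t=1}^T\sum_{k=1}^M W_{a_k(t)}(t)\,\mathbf 1\{k\text{ is alone in slot }t\}.$$

Let $m=\lceil\log_4T\rceil$ and $\lambda=2\ln(CT)$. The *profile* of $\pi$ is

$$R^\pi_x=\sup\{R^\pi(\theta):\Delta(\theta)\ge2^{-x}\},\qquad x=0,\dots,m.$$

A nondecreasing sequence $F_0,\dots,F_m$ is *admissible* if, for all integers $0\le u\le y\le m$,

$$F_x\ge\min\{4^x,\ 2^{x+y-u}\}\quad\text{for some integer }x\in[u,y].\tag{1}$$

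Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise. A tilde also hides powers of $C$ and $\lambda$.

## 3. Regret Frontier Framework

### 3.1. Policy for an Admissible Sequence

Fix an admissible $F$. The policy has two kinds of epochs. In a *joint* epoch, users sense the same channels and compute a common shortlist. In a *private* epoch, they refine that shortlist separately without colliding.

**Epochs.** Epoch $y=0,\dots,m$ has $n_y=\lceil1024\lambda\rceil4^y$ frames. A frame has $CM$ slots, indexed by $(f,j)\in[C]\times\mathbb Z_M$.

Epoch $y$ is joint if $F_y\ge4^y$, and then we put $x_y=y$. Epoch $0$ is joint by (1). For any other epoch $y$, let $u$ be the latest joint epoch before it, and let $x_y$ be the least $x\in[u+1,y]$ with

$$F_x\ge2^{x+y-u-1}.\tag{2}$$

It exists by (1) on $[u+1,y]$, where $F_x<4^x$. Since (2) becomes more demanding as $y$ grows, $x_y$ is nondecreasing.

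The seed supplies $\zeta$ uniform on $[1/4,1/2]$ and $\xi$ uniform on $[0,1]$. In epoch $y$, put

$$\eta_y=\zeta2^{-x_y},\qquad d_\ell=2^{-x_y-\ell},\qquad \Gamma_\ell=\xi+d_\ell\mathbb Z,\qquad \rho_s=\sqrt{\lambda/s}.$$

**Shortlists.** Given values $(q_i)_{i\in V}$ with $M$-th largest value $q^*$, define $\mathrm{Trim}(V,q,d)=(A,V')$ by

$$A=\{i\in V:q_i>q^*+10d\},\qquad V'=\{i\in V:q_i\ge q^*-10d\}.$$

Then $|A|<M\le|V'|$. For each such shortlist, fix $M$-sets $S(1),\dots,S(C)$ that contain $A$ and have union $V'$.

**Seatings.** A seating is an ordered tuple of $M$ distinct channels. To *reseat* it onto an $M$-set $S$, keep the channels of $S$ in their positions and fill the other positions with the rest of $S$ in increasing order.

A user holds shortlists $(A_\ell,V_\ell)$ at levels $\ell=0,1,\dots$, and level $0$ is called the *root*. For each $f$:

- The root seating is the root's set $S(f)$ in increasing order.
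- The level-$\ell$ seating reseats the level-$(\ell-1)$ seating onto the level-$\ell$ set $S(f)$.
- A user *committed* to a set $S$ reseats the root seating onto $S$.

A user of rank $k$ who follows a seating takes position $k+j\pmod M$ in slot $(f,j)$. An uncommitted user therefore senses every channel of its current shortlist in each frame.

**Estimates.** Let $\hat\theta_i$ be the mean of all of the user's readings of channel $i$. Put $w_i=\rho_n$ when there are $n$ such readings. Let $\hat\Delta$ be the gap of $\hat\theta$ restricted to $V_0$. Define

$$\hat g_\ell=\min_{i\in V_{\ell-1}}\mathrm{dist}(\hat\theta_i,\Gamma_\ell),$$

where for $\ell=1$ the minimum also includes $\eta_y-\hat\Delta$.

**Algorithm 1: policy of one user**

Start uncommitted, with root $(\varnothing,[C])$. After committing, follow the committed seating for all remaining frames. Until then, run these steps in each epoch $y$, stopping at slot $T$.

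1. *Entry test, for $y\ge1$.* Commit to an $M$-set $S$ if
$$\min_{i\in S}(\hat\theta_i-w_i)-\max_{i\notin S}(\hat\theta_i+w_i)>\eta_y.$$
2. *Joint epoch.* Sense channel $f$ in every slot $(f,j)$. Let $q$ be the empirical means from this epoch alone, and let $d=\eta_y/8$. If $\Delta(q)>6d$, commit to the top $M$ channels of $q$. Otherwise replace the root by $\mathrm{Trim}([C],q,d)$.
3. *Private epoch.* Start at level $\ell=0$ and follow the seating of the current level. After frame $s$ of the epoch:
   - If $\ell=0$ and $\hat\Delta>\eta_y+2\rho_s$, commit to the top $M$ channels of $\hat\theta$ in $V_0$.
   - Otherwise, if $\ell<m$, compute $\hat g_{\ell+1}$ and test whether $\min_{j\le\ell+1}\hat g_j\ge8(m+\ell+1)\rho_s$.
   - If that test passes, freeze $\hat g_{\ell+1}$ for the rest of the epoch. Move to level $\ell+1$ with shortlist $\mathrm{Trim}(V_\ell,q,d_{\ell+1})$, where $q$ is $\hat\theta$ rounded down to $\Gamma_{\ell+1}$. Repeat until the test fails or level $m$ is reached.

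A step can be undefined only after a confidence bound has failed. The user then acts arbitrarily.

### 3.2. Characterization of Achievable Profiles

**Theorem 1:** In the model of Section 2, there is a factor $\Lambda=O(C^4\lambda^4)$ with the following properties.

(a) For every admissible $F$, Algorithm 1 has $R_x\le\Lambda F_x$ for all $x$. Its regret is at most $\Lambda F_m$ on every instance.

(b) For every policy $\pi$, the sequence $(\Lambda R^\pi_x)_x$ is admissible. This remains true if one user in each collision earns the reward.

*Proof:* see Appendices A and B.

**Corollary 1:** One policy has regret $O(\Lambda\min\{\Delta^{-2},\sqrt T\})$ on every instance. It also attains the centralized rate $R_x=O(\Lambda2^x)$ at all the scales $x=m_j:=\lfloor m/2^j\rfloor$, $j\ge0$.

*Proof:* Let $x'$ be the least $m_j\ge x$, and put $F_x=4\cdot2^{x'}$. Since $x'\le\min\{2x,m\}$, it suffices to check (1). If $u'\ge y$, then $F_u\ge2^y$, so $x=u$ works. Otherwise $x=u'+1$ lies in $[u,y]$ and satisfies $x'\ge2u'$, so $F_x\ge4^x$. ∎

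These scales correspond to gaps of order $T^{-1/2},T^{-1/4},T^{-1/8},\dots$. With independent readings, the centralized rate cannot be attained at even two polynomially separated gaps [10].

**Corollary 2:** For $1\le\alpha\le2$,

$$\inf_\pi\max_{0\le x\le m}2^{-\alpha x}R^\pi_x=\tilde\Theta\!\left(T^{\frac{(2-\alpha)^2}{6-2\alpha}}\right).$$

In particular, for $\alpha<2$ no policy has regret $\tilde O(\Delta^{-\alpha})$ for all gaps.

*Proof:* Put $\beta=2-\alpha$, $u_*=\beta m/(1+\beta)$ and $P=2^{\beta u_*}=2^{\beta m-u_*}$. Then $P$ has the stated order.

The sequence $F_x=P2^{\alpha x}$ is admissible. Indeed, $F_u\ge4^u$ if $u\le u_*$, and $F_y\ge2^{2y-u}$ otherwise.

Conversely, apply Theorem 1(b) with $u=\lceil u_*\rceil$ and $y=m$. For some $x\in[u,m]$,

$$\Lambda2^{-\alpha x}R^\pi_x\ge\min\{2^{\beta u},2^{\beta m-u}\}\ge P/2.\qquad∎$$

The gain over [10] requires accurate sensing. At any fixed error rate, the obstruction found there returns.

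**Proposition 1:** Suppose each user's reading is flipped independently with probability $p\in(0,1/2)$, and let $T>256$. Then every policy has $R^\pi_x\ge c\,2^x\sqrt T/\lambda^2$ for some $x\le m$, where $c>0$ depends only on $p$ and $M$.

*Proof:* see Appendix C.

## 4. Numerical Results

The table gives the least factor by which a target rate must be multiplied to become achievable for all $\Delta\ge T^{-1/2}$. Powers of $C$ and $\lambda$ are omitted. The entries are calculated from Corollaries 1 and 2 and from the frontier of [10], without simulation.

| Target rate | Independent readings [10] | Common channel states |
|---|---|---|
| $\Delta^{-1}$ | $T^{1/2}$ | $T^{1/4}$ |
| $\Delta^{-4/3}$ | $T^{1/3}$ | $T^{2/15}$ |
| $\Delta^{-3/2}$ | $T^{1/4}$ | $T^{1/12}$ |
| $\Delta^{-2}$ | $1$ | $1$ |
| $\min\{\Delta^{-2},\sqrt T\}$ | $T^{1/4}$ | $1$ |

A policy that never collides behaves identically in the two models. Every improvement in the table therefore depends on collisions, even though no user can observe them.

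## 5. Conclusion

For ranked users with a shared seed, error-free sensing and no collision feedback, condition (1) describes all achievable gap-dependent guarantees up to a factor $O(C^4\log^4(CT))$. The quadratic gap exponent in the bounds for SL(K) cannot be lowered uniformly by any policy. It can, however, be combined with worst-case regret $\tilde O(\sqrt T)$ and with the centralized rate at many gaps.

We have not determined the frontier when the sensing error vanishes with $T$. The frontier of the best-effort class of [1], whose readings are affected by other SUs, also remains open.

## Appendix

### A. Proof of Theorem 1(a)

Let $\mathcal E$ be the event that $|\hat\theta_i-\theta_i|\le w_i$ for all users and channels at all times, and that the empirical means of each completed joint epoch $y$ have error at most $\rho_{n_y}$. By Hoeffding's inequality,

$$\Pr(\mathcal E^c)\le2\bigl(MCT+C(m+1)\bigr)(CT)^{-4}.$$

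So $\mathcal E^c$ contributes $O(1)$ to the regret. We work on $\mathcal E$, and note that $\rho_{n_y}\le2^{-y}/32\le\eta_y/8$.

**Step 1: shortlists and seatings.** The loss per slot of occupying an $M$-set $S$ is

$$\sum_{i\notin S}(\theta_i-\theta_{(M)})_++\sum_{i\in S}(\theta_{(M)}-\theta_i)_+.\tag{3}$$

Suppose $V$ contains all channels with $\theta_i\ge\theta_{(M)}$, and $|q_i-\theta_i|\le d$ on $V$. Then $|q^*-\theta_{(M)}|\le d$, so $\mathrm{Trim}(V,q,d)=(A,V')$ has two properties.

- **(P1)** Every dropped channel has $\theta_i<\theta_{(M)}-8d$.
- **(P2)** Every $M$-set between $A$ and $V'$ has loss at most $12Cd$.

By (P1), $V'$ again contains all channels with $\theta_i\ge\theta_{(M)}$.

Now suppose every user follows one of two seatings, one obtained by reseating the other. A channel in both has the same position in both, so there is no collision. The occupied set lies between the intersection and the union of the two sets. By (3), its loss is at most the sum of their losses.

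**Step 2: invariants.** The following hold at the start of each epoch $y$.

- All users have the same root.
- If any user is committed, then $\Delta>\eta_y$ and its set is optimal.
- If $y\ge1$ and some user is uncommitted, the root comes from the latest joint epoch and contains all channels with $\theta_i\ge\theta_{(M+1)}$.

We use induction. A commitment in the entry test or in a private epoch certifies both the optimal set and $\Delta>\eta_y$, and $\eta_y$ is nonincreasing.

In a joint epoch, all participants compute the same $q$. If $\Delta(q)>6d$, they all commit to the optimal set. Then $\Delta>4d=\eta_y/2=\eta_{y+1}$, because $x_{y+1}=y+1$. Otherwise $\Delta\le8d=\eta_y$, so nobody is committed and everyone adopts the same new root. By (P1), this root keeps all channels with $\theta_i\ge\theta_{(M+1)}$. The invariants follow.

A joint epoch costs at most $M^2Cn_y=O(C^3\lambda F_y)$.

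**Step 3: private epochs have no collisions.** After frame $s$, an uncommitted user's estimates have error at most $\rho_s$ on its current shortlist. At level $0$, the third invariant gives $|\hat\Delta-\Delta|\le2\rho_s$.

If $\Delta>\eta_y$, then $\hat g_1\le2\rho_s$ and nobody reaches level $1$. Only the root seating and the committed seating occur. All users are committed once $\Delta-\eta_y>4\rho_s$.

Suppose $\Delta\le\eta_y$, so nobody is committed. A user who moves to level $\ell$ has $\rho_s<\hat g_\ell\le d_\ell$. Its estimates on $V_{\ell-1}$ therefore round to the same grid points as the true means. By induction, all users follow one sequence of shortlists, namely the one obtained by rounding $\theta$.

Define $g_\ell$ like $\hat g_\ell$, using $\theta$ and this sequence. Put $\bar g_\ell=\min_{j\le\ell}g_j$ and $\kappa_\ell=8(m+\ell)\le16m$. We claim that, for each user after frame $s$,

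$$\text{level}\ge\ell\ \Rightarrow\ \bar g_\ell\ge(\kappa_\ell-4)\rho_s,\qquad \bar g_\ell\ge(\kappa_\ell+4)\rho_s\ \Rightarrow\ \text{level}\ge\ell.\tag{4}$$

A value $\hat g_j$ frozen after frame $s'$ has error at most $2\rho_{s'}\le\hat g_j/(4m)$. A user at level $\ell$ or deeper has $\hat g_j\ge\kappa_\ell\rho_s$ for all $j\le\ell$. This gives the first implication.

Under the second hypothesis, each frozen value with $j\le\ell$ is at least $g_j/(1+1/(4m))\ge\kappa_\ell\rho_s$. A newly computed value is at least $g_j-2\rho_s\ge\kappa_\ell\rho_s$. Hence no test up to level $\ell$ fails, which proves (4).

Since $\kappa_{\ell+1}-4=\kappa_\ell+4$ and $\bar g_\ell\ge\bar g_{\ell+1}$, the users' levels differ by at most one. Step 1 now excludes collisions.

**Step 4: cost of a private epoch.** Let $u$ be the latest joint epoch, and put

$$D_\ell=\min\Bigl\{|\Delta-\eta_y|,\ \min_{i\in[C]}\mathrm{dist}(\theta_i,\Gamma_\ell)\Bigr\}.$$

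The laws of $\zeta$ and $\xi$ give $\Pr(D_\ell\le z)\le(2C+4)z/d_\ell$ for $\ell\ge1$.

The grids are nested. So by Step 3, frame $s+1$ can contain an uncommitted user at a level less than $\ell$ only if $D_\ell\le20m\rho_s$. The expected number of such frames on $\mathcal E$ is at most

$$1+\frac{20m(2C+4)}{d_\ell}\sum_{s\le n_y}\rho_s=O\!\left(\frac{Cm\lambda2^y}{d_\ell}\right).$$

By Step 1, the cost of a frame is:

- $O(C^32^{-u})$ if some uncommitted user is at the root;
- $O(C^3d_\ell)$ if the least level is $\ell-1$, where $2\le\ell\le m$;
- $O(C^3d_m)$ if all users are at level $m$;
- zero if all users are committed.

Summing and using (2), the expected cost of the epoch is

$$O\bigl(C^4m\lambda2^{x_y+y-u}+C^4m^2\lambda2^y+C^3\lambda4^y2^{-m}\bigr)=O(C^4\lambda^3F_{x_y}).$$

**Step 5: termination.** Let $\Delta\ge2^{-x}$ and consider an epoch with $x_y>x$, so that $y-1\ge x$. Take a user who is still uncommitted when this epoch starts.

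Each channel on its last shortlist has $w_i\le\rho_{n_{y-1}}\le\Delta/8$. Each other channel was dropped by a Trim with some parameter $d$, at a time when $w_i\le d$. By (P1), it has $w_i\le(\theta_{(M)}-\theta_i)/8$. Thus, for every optimal channel $i$ and nonoptimal channel $j$,

$$(\hat\theta_i-w_i)-(\hat\theta_j+w_j)\ge\tfrac34(\theta_{(M)}-\theta_j)-\tfrac14\Delta\ge\tfrac12\Delta>\eta_y.$$

The user commits in the entry test, so the epoch costs nothing.

Each of the at most $m+1$ epochs with $x_y\le x$ costs $O(C^4\lambda^3F_x)$. This gives $R_x=O(C^4\lambda^4F_x)$. Since $x_y\le m$ always, the bound for $x=m$ holds on every instance. ∎

### B. Proof of Theorem 1(b)

Let $L\ge8$ be a power of two and $H=\log_2(2ML)$. Consider instances $\theta^b$, $b\in\mathbb Z_L$, that agree outside channels $1,2,3$, have means in $[1/4,3/4]$ on those channels, and satisfy $\|\theta^b-\theta^{b+1}\|_\infty\le h$.

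Order the pairs $(b,k)$, $0\le k<M$, lexicographically around a cycle. Call sets $G_b\subseteq[C]^M$ *obstructed* if one cannot choose action vectors $a^{b,k}\in G_b$ so that cyclically consecutive vectors differ in at most one coordinate.

**Lemma 1:** Fix a policy, and let $K_b$ be its expected number of slots with a collision under $\theta^b$. If the sets $G_b$ are obstructed, $t\le T$ and $(t-1)h^2\le1/(360H)$, then

$$\sum_{b}\Bigl[\Pr\nolimits_{\theta^b}(a(t)\notin G_b)+152\sqrt M\,Hh\sqrt{K_b}\Bigr]\ge\frac1{6M}.\tag{5}$$

*Proof:* By concavity of the square root, we may fix all seeds and assume that the policy is deterministic.

*The ring.* For each $b$, create a *block* containing one copy of every user. Link $b$ joins blocks $b$ and $b+1$. *Window* $(b,k)$ consists of users $1,\dots,k$ of block $b+1$ and users $k+1,\dots,M$ of block $b$. Consecutive windows differ in one member.

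In each slot, every copy selects a channel from its own history. Call link $b$ *busy* if some window $(b,k)$ has two members on one channel. Deleting the other links cuts the ring into arcs. Each arc independently draws a full vector of channel states, using the means of its first block. If no link is deleted, the whole ring uses $\theta^0$. Every copy reads its selected entry of its arc's vector. Let $Q$ be the law of this process.

Fix a window $(b,k)$. Define $Q'$ in the same way, except that the entries read by this window are drawn with the means $\theta^b$. Members on the same channel lie in one arc and read the same bit. Members on different channels read independent bits. So under $Q'$, the window has exactly the law of the real network under $\theta^b$.

*Budgets.* Fix a shift $\sigma\in\mathbb Z_L$. Let $v(b)$ be the largest $v\le\log_2L$ for which $2^v$ divides $b-\sigma$. Put

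$$B_b=\frac{\kappa}{4^{v(b)}h^2},\qquad \kappa=\frac1{1440MH^2}.$$

Let $\tau$ be the first slot in which some window $(b,k)$ has accumulated more than $B_b$ collision slots, counting the current one. If this does not happen by slot $t$, put $\tau=t$. Actions are determined by earlier readings, so $\tau-1$ is a stopping time.

Let $E_{b,k}$ be the event that window $(b,k)$ exceeds its budget in slot $\tau$, or that $\tau=t$ and its action vector in that slot lies outside $G_b$. These events are determined at time $\tau-1$. Since the sets are obstructed, at least one of them occurs.

*Change of measure.* For the fixed window, let $e_s\le L$ be the number of consecutive busy links $b-1,b-2,\dots$ in slot $s$. The means used by block $b$ are within $he_s$ of $\theta^b$. Block $b+1$ either is joined to block $b$ by a busy link or is first in its arc. So $Q$ and $Q'$ differ in the means of at most three bits in slot $s$, each by at most $h\max\{1,e_s\}$.

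Among the links $b-1,\dots,b-2^v$, exactly one is congruent to $\sigma$ modulo $2^v$. This link is busy whenever $e_s\ge2^v$. Its $M$ windows respect their budgets before $\tau$, so

$$\#\{s<\tau:e_s\ge2^v\}\le\frac{M\kappa}{4^vh^2}.$$

Group the slots according to $2^v\le e_s<2^{v+1}$. The sum of squared differences of means before $\tau$ is then at most

$$3\Bigl[(t-1)h^2+\sum_{v=0}^{\log_2L}4^{v+1}h^2\frac{M\kappa}{4^vh^2}\Bigr]\le\frac1{60H}.\tag{6}$$

Let $Z=\ln(dQ/dQ')$ at time $\tau-1$. A bit with means $\alpha,\beta\in[1/4,3/4]$ under the two laws contributes to $Z$ a term with conditional mean at most $\frac{16}3(\alpha-\beta)^2$ and range at most $\frac{16}3|\alpha-\beta|$. By (6), the conditional means sum to less than $1/2$. The Azuma–Hoeffding inequality with predictable ranges gives

$$Q(Z>1)\le\exp\Bigl(-\frac{9\cdot60H}{512}\Bigr)\le\frac1{2ML}.$$

Hence $Q(E_{b,k})\le eQ'(E_{b,k})+1/(2ML)$. Sum over all $ML$ windows, applying Markov's inequality under each window's own $Q'$:

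$$\frac1{2eM}\le\sum_b\Bigl[\Pr\nolimits_{\theta^b}(a(t)\notin G_b)+\min\{1,K_b/B_b\}\Bigr].$$

Finally, average over a uniform shift $\sigma$. With $z=h\sqrt{K_b/\kappa}$, the last term has average at most

$$\sum_{v\ge0}2^{-v}\min\{1,4^vz^2\}\le4z.$$

Since $4\sqrt{1440}<152$ and $2e<6$, this proves (5). ∎

We now verify (1) for $\Lambda R_x$, where $R_x=R^\pi_x$. First assume $u\ge2$ and $y-u\ge3$.

**Step 1: the instances.** Put $r=2^{-u}$, $L=2^{y-u}$ and $\varphi_b=2\pi(b+\frac12)/L$. Let

$$\theta^b_i=\tfrac12-r\cos(\varphi_b-2\pi i/3),\qquad i=1,2,3.$$

Give $M-2$ other channels mean $1$, and the remaining channels mean $0$. We may take $h=2\pi2^{-y}$.

Let $2\pi z_b/L\le\pi/3$ be the angular distance from $\varphi_b$ to $\{\pi/3,\pi,5\pi/3\}$. Then $z_b\ge1/6$, because it is the distance between a half-integer and a multiple of $1/3$. By concavity of the sine,

$$\Delta(\theta^b)=\sqrt3\,r\sin(2\pi z_b/L)\ge9z_b2^{-y}\ge2^{-y}.$$

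Assign to $b$ the least $x\in[u,y]$ with $\Delta(\theta^b)\ge2^{-x}$, so that $R^\pi(\theta^b)\le R_x$. At most $5\cdot2^{y-x}$ indices receive the value $x$. This is clear for $x=u$, and for $x>u$ it follows from $z_b<\frac29\,2^{y-x}$.

**Step 2: the obstruction.** Let $G_b$ contain the action vectors that occupy $M$ distinct channels among the $M+1$ of positive mean and omit a channel $i\in\{1,2,3\}$ with $\theta^b_i<1/2$. Suppose a cyclic choice $a^{b,k}\in G_b$ exists, with consecutive vectors differing in at most one coordinate.

Follow the cycle once, letting the angle increase by $2\pi$. At each vector there is a unique integer $\nu$, congruent modulo $3$ to the omitted channel, with $|\varphi_b-2\pi\nu/3|<\pi/2$. Since $L\ge8$, consecutive values of $\nu$ differ by at most $1$. The total increase of $\nu$ is $3$, so the omitted channel changes an odd number of times.

Place a dummy user on the omitted channel. If the omitted channel stays the same in a step, no user moves. If it changes, one user trades places with the dummy. The cycle thus writes the identity as an odd number of transpositions, which is impossible. So the sets $G_b$ are obstructed.

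**Step 3: the regret bound.** A collision slot rewards at most $M-1$ channels under either collision rule, so it loses at least $\theta^b_{(M)}\ge1/4$. Hence $K_b\le4R^\pi(\theta^b)$.

Every vector outside $G_b$ loses at least $r/2$. Indeed, a collision or the use of a channel of mean $0$ loses at least $1/4$. In the remaining case the omitted channel has mean at least $1/2$, whereas the optimal omission has mean at most $(1-r)/2$.

Average (5) over $t\le n=\lceil1/(360Hh^2)\rceil$. Here $n\le T$, since $4^y<4T$. We obtain

$$\frac1{6M}\le\sum_{x=u}^y5\cdot2^{y-x}\Bigl[\frac{2R_x}{rn}+304\sqrt M\,Hh\sqrt{R_x}\Bigr]\le O(H)\sum_{x=u}^y\Bigl[\frac{R_x}{2^{x+y-u}}+\sqrt{\frac{MR_x}{4^x}}\Bigr].\tag{7}$$

Both $H$ and the number of terms are $O(\lambda)$. Therefore some $x\in[u,y]$ satisfies

$$R_x=\Omega\!\left(\frac{\min\{4^x,2^{x+y-u}\}}{M^3\lambda^4}\right).$$

**Step 4: the remaining intervals.** If $u<2$ and $y\ge5$, apply the result on $[2,y]$ and lose a factor of at most $4$. In every other remaining case $y-u\le4$, so it suffices to show $R_y=\Omega(2^y)$.

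Put $\delta=2^{-y}$. Give $M-1$ channels mean $1$, two channels means $(1\pm\delta)/2$, and the others mean $0$. Compare this instance with the one in which the two channels are swapped.

For $t\le\lceil1/(22\delta^2)\rceil\le T$, the laws of all states before slot $t$ have Kullback–Leibler divergence at most $1/2$. For $y\ge1$ each slot contributes at most $11\delta^2$, and for $y=0$ only $t=1$ occurs. By Pinsker's inequality, the two probabilities of a nonoptimal action vector in slot $t$ sum to at least $1/2$. Each such vector loses at least $\delta$. Hence $R_y\ge1/(88\delta)$. ∎

### C. Proof of Proposition 1

Use the blocks and windows of Lemma 1, without arcs or budgets. Draw independent variables $Y_i(s)$, uniform on $[0,1]$, and give channel $i$ in block $b$ the state $\mathbf 1\{Y_i(s)\le\theta^b_i\}$. Flip each copy's reading independently with probability $p$.

Given its history, the next readings of window $(b,k)$ have a law within total variation $3h$ of their law in the real network under $\theta^b$. Both laws give every outcome probability at least $p^M$. The log-likelihood ratio $Z$ of the window's history therefore has increments of size $O(h)$ and conditional means $O(h^2)$, with constants depending on $p$ and $M$.

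If $(t-1)h^2\le c'/H$ for a small enough $c'=c'(p,M)$, the Azuma–Hoeffding inequality gives $Q(Z>1)\le1/(2ML)$. Summing over the windows yields (5) without the terms in $K_b$.

Now repeat Steps 1–3 of Appendix B with $u=2$, $y=m\ge5$ and $n=\lceil c'/(Hh^2)\rceil$. Only the first term in (7) remains. So some $x$ has $R_x\ge c\,2^{x+m}/\lambda^2\ge c\,2^x\sqrt T/\lambda^2$. ∎
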